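\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}

\title{\LARGE\bf A data-rate theorem for secure distributed filtering by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many secure distributed filters, each agent applies a continuous nonlinearity to its current observation and the network averages the results. We ask how unstable a linear plant with bounded noises such a filter can track when a fraction $\eps$ of the observations, possibly changing over time, is compromised. In a large network with bounded message dimension, each averaged scalar is shown to be worth at most $\ln(1/\eps)$ nats, even if averaging is exact and the averages are processed arbitrarily. For finitely many sensor types and $\eps\le0.3$, this limit is attained for almost every plant and choice of sensors: the critical number of averaged scalars per sample is exactly $h/\ln(1/\eps)$, where $h$ is the topological entropy of the plant. The attaining filter transmits in bursts. Finally, if the message dimension is constant and agents with equal sensors follow equal rules, then even unlimited private memory leaves, in large networks, a peak error that is doubly exponential in $h$.
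\end{abstract}

\section{Introduction}
A sensor network that monitors an unstable plant has to keep learning about the state, and it has to do so when some of its sensors lie. For a fusion center that sees all $N$ observations, the redundancy required against $s$ compromised sensors is known to be $2s$-sparse observability or detectability \cite{fawzi,shoukry,nakahira}. The size of the unstable eigenvalues plays no role in that condition.

Scalable distributed filters do not collect all observations. They limit the influence of each sensor locally and then average. Chen, Kar and Moura \cite{chen} used this principle for a static parameter. He, Ren, Sandberg and Johansson \cite{he19} brought it to unstable dynamics, with a filter that saturates the innovations and then runs consensus. Their journal paper \cite{he22} lets the attacked set vary in time and asks how many attacked sensors can be tolerated. The guarantees in these papers restrict the instability. For an $n$-dimensional plant, $n\ge2$, the condition of \cite{he19} forces $\norm{A}_2<n/(n-1)$, however many consensus steps are taken. It was not known how much of this restriction is due to the analysis, to the saturation, or to averaging itself.

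Existing limits do not answer this question. The data-rate theorems \cite{tatikonda,nair} concern links with finite alphabets. The network tracking capacity of Khan and Jadbabaie \cite{khan} comes from incomplete consensus and is infinite when averaging is exact. Mao and Tabuada \cite{mao} solve a decentralized tracking problem under $2s$-sparse detectability, using a linear compression designed for the given $N$ and $s$. Capacities with Byzantine users have been studied for discrete channels \cite{kosut,sangwan}. In our problem the messages are real vectors, with no channel noise and no amplitude constraint.

This paper makes three contributions.
1) We prove that the attacker turns exact averaging into a channel of finite capacity. For arbitrary sensors and arbitrary continuous functions of the current observations, a filter that averages $R$ scalars per sample needs $h\le R\ln(N/s)+o(1)$ against a moving attacker. Here $s\to\infty$ and the message dimension stays bounded (Theorem \ref{thm:nec}).
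2) We construct a filter for finitely many sensor types, assuming that no ratio of distinct unstable eigenvalues is a root of unity. It tracks arbitrarily unstable plants under $2s$-sparse detectability, with messages and error bound independent of $N$ at a fixed attack fraction $\eps$. For $\eps\le0.3$ it meets the bound in 1) under a balance condition that almost every system satisfies (Theorems \ref{thm:suf} and \ref{thm:rate}).
3) We show that private memory cannot prevent a very large transient error, when the message dimension is constant and agents of one type follow one continuous rule (Theorem \ref{thm:mem}).

Section \ref{sec:form} sets up the problem and Section \ref{sec:filter} describes the filter. Section \ref{sec:analysis} states and proves the results. Section \ref{sec:ex} works out examples, and Section \ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}
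\subsection{Notations}
Norms are Euclidean. Inequalities and rounding of vectors are entrywise. Sums of sets are Minkowski sums, $\conv$ is the convex hull, and $\vol$ is Lebesgue measure in the affine space under discussion. A \emph{chord} of a set $K$ is an element of $K-K$. We write $[r]_+=\max\{r,0\}$ and $H(\kappa)=-\kappa\ln\kappa-(1-\kappa)\ln(1-\kappa)$.

\subsection{Graph Preliminaries}
The agents communicate over a connected undirected graph with Laplacian $\mathcal L$. The product of the matrices $I-\mathcal L/\lambda$ over the distinct nonzero eigenvalues $\lambda$ of $\mathcal L$ equals $\mathbf 1\mathbf 1^T/N$. So, as is well known, at most $N-1$ consensus steps give every agent the exact average. We allow one such averaging per sample, and the graph plays no further role.

\subsection{System model}
As in \cite{he19}, the plant and the scalar observations are
\begin{equation}\label{eq:sys}
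\begin{split}
x(t+1)&=Ax(t)+w(t),\qquad x(t)\in\R^n,\\
y_i(t)&=C_ix(t)+v_i(t)+a_i(t),\quad i=1,\dots,N.
\end{split}
\end{equation}
Throughout, $\norm{w(t)}\le b_w$, $|v_i(t)|\le b_v$ and $\norm{x(0)-\hat x(0)}\le\eta_0$, where $\hat x(0)$ and the bounds $b_w,\eta_0>0$, $b_v\ge0$ are known.

Let $\mathcal U$ be the real spectral subspace of $A$ for the eigenvalues with $|\lambda|\ge1$, which we call unstable. Let $\mathcal W$ be the family of nonzero $A$-invariant subspaces of $\mathcal U$. Put
\[
h(W)=\ln|\det(A|_W)|,\qquad h=\sum_{|\lambda|\ge1}\ln|\lambda|=h(\mathcal U).
\]
Agent $i$ \emph{sees} $W$ if $C_iW\ne0$, and $N_W$ is the number of agents that see $W$. Then $2s$-sparse detectability means that $N_W>2s$ for all $W\in\mathcal W$.

The next two assumptions are used only where stated.

\begin{assumption}\label{ass:types}
There are $J$ sensor types $\bar C_1,\dots,\bar C_J$, and type $j$ is carried by $N_j=p_jN$ agents. The $p_j$ are fixed positive rationals.
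\end{assumption}

In that case $\mathcal J(W)$ is the set of types that see $W$, and $p(W)=N_W/N$. We write $\mathcal O_j$ for the intersection of $\mathcal U$ with the unobservable subspace of $(A,\bar C_j)$.

\begin{assumption}\label{ass:nondeg}
No ratio of two distinct unstable eigenvalues of $A$ is a root of unity.
\end{assumption}

Repeated eigenvalues and Jordan blocks are allowed.

\subsection{Attack model}
At each time, $a_i(t)$ is arbitrary on an unknown set of at most $s$ agents and zero elsewhere. The attack is \emph{fixed} if this set is constant, as in \cite{he19}, and \emph{moving} if it may change, as in \cite{he22}. Only observations are compromised, and every agent runs the filter correctly. A filter has \emph{bounded error} if $\norm{\hat x(t)-x(t)}$ is bounded uniformly over time and over all admissible initial states, noises and attacks.

\subsection{Problems of Interest}
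\begin{definition}\label{def:filter}
An \emph{averaging filter} with prescribed widths $m_t\ge0$ computes, for $t\ge1$,
\[
u(t)=\frac1N\sum_{i=1}^N\phi_{i,t}\big(u(1),\dots,u(t-1);\,y_i(t)\big)\in\R^{m_t},
\]
and outputs an arbitrary function $\hat x(t)$ of $u(1),\dots,u(t)$. The encoders $\phi_{i,t}$ are continuous in $y_i(t)$ and otherwise arbitrary. The \emph{rate} is $R=\limsup_{T}T^{-1}\sum_{t\le T}m_t$. The filter is \emph{anonymous} if agents of the same type use the same encoder.
\end{definition}

\begin{remark}
With exact consensus and a common initial estimate, the filter of \cite{he19} is anonymous, with $m_t=n$ and $\phi_{i,t}=C_i^T\mathrm{sat}(y_i(t)-C_iA\hat x(t-1))$. Definition \ref{def:filter} also allows adaptive gains and thresholds, other nonlinearities and unlimited common memory. Some regularity is needed, because a discontinuous encoder can pack a whole histogram into the digits of one number.
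\end{remark}

\begin{definition}
Under Assumption \ref{ass:types}, let $0<\eps<1/2$ and $s=\lfloor\eps N\rfloor$. A rate is \emph{achievable} if there is a bounded width sequence of that rate for which, for every sufficiently large admissible $N$, some averaging filter has bounded error against moving attacks. The infimum of the achievable rates is $R^*(\eps)$.
\end{definition}

We want to know when $R^*(\eps)$ is finite, what its value is, and how much is gained if agents also remember their own past observations.

\section{Secure Distributed Filter}\label{sec:filter}
Let Assumption \ref{ass:types} hold. Subtract the known trajectory $A^t\hat x(0)$ from the state. The stable component of the remainder is bounded and can be counted as observation noise. In the design and analysis of the filter we may therefore assume $\hat x(0)=0$ and $\mathcal U=\R^n$.

The parameters are $\kappa\in(0,1)$, rates $R_1,\dots,R_J>0$, and integers $\ell,D,\Lambda,Q\ge2$ and $T>2\ell$. Time is divided into periods of length $T$. At the start $t_0$ of a period the agents share a prediction $\bar x$, initially $0$. Their task is to locate an integer point $z^*$ nearest to $x(t_0)-\bar x$, among the candidates
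\[
\mathcal Z=\{z\in\mathbb Z^n:\ \norm{A^{-T}z}\le T^{n+1}\}.
\]
Define the innovations $r_i(t)=y_i(t_0+t)-C_iA^t\bar x$. There is a constant $\beta>0$, depending only on $\ell$ and the model, such that
\begin{equation}\label{eq:beta}
|r_i(t)-C_iA^tz^*|\le\beta,\qquad 0\le t<2\ell,
\end{equation}
whenever agent $i$ is not attacked at time $t_0+t$.

\emph{Coding stage} ($0\le t<\ell$). The message at time $t_0+t$ consists of slots $\sigma=(j,t,k)$, with $1\le j\le J$ and $0\le k<D$. Slot $\sigma$ has length $\mu_j=\lfloor R_jT/(\ell D)\rfloor$. A \emph{codeword} of length $\mu$ is a nonnegative integer vector with sum $\Lambda\mu$ and exactly $\lceil(1-\kappa)\mu\rceil$ nonzero entries.

For slot $\sigma$, cut the line into half-open cells at the breakpoints $4\beta(k+D\mathbb Z)$, and assign a codeword to each cell. An agent of type $j$ sends the codeword of the cell containing $r_i(t)$. Within distance $\beta$ of a breakpoint it instead interpolates linearly between the two neighboring codewords. Agents of other types send zero in this slot. Let $U_\sigma$ be the network average in the slot, divided by $p_j$ and rounded up. Under any attack,
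\begin{equation}\label{eq:U}
U_\sigma\in\mathbb Z_{\ge0}^{\mu_j},\qquad \mathbf 1^TU_\sigma\le(\Lambda+1)\mu_j .
\end{equation}

Let $X_\sigma(z)$ be the codeword of the cell containing $\bar C_jA^tz$. Call $\sigma$ \emph{clean} for $z$ if $\bar C_jA^tz$ is at least $2\beta$ away from the breakpoints of $\sigma$. For given $z,j,t$, at most one of the $D$ slots is not clean. Put
\[
\Delta_D=\Big\{\delta\in\{\tfrac1D,\tfrac2D,\dots,1\}^J:\ \textstyle\sum_jp_j\delta_j\le\eps+\tfrac1D\Big\}.
\]
The \emph{list} consists of the $z\in\mathcal Z$ such that, for each $t<\ell$, some $\delta\in\Delta_D$ satisfies
\begin{equation}\label{eq:list}
(1-\delta_j)X_\sigma(z)\le U_\sigma\quad\text{for all clean }\sigma=(j,t,k).
\end{equation}
Lemma \ref{lem:list} will provide codewords for which the list never has more than $Q$ entries.

\emph{Voting stage} ($\ell\le t<2\ell$). The message has $Q$ coordinates, one for each listed $z$ and the rest zero. In the coordinate of $z$, agent $i$ sends
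\begin{equation}\label{eq:vote}
\min\big\{1,\ [\,2-|r_i(t)-C_iA^tz|/\beta\,]_+\big\}.
\end{equation}
A candidate is \emph{accepted} if its average is at least $1-\eps$ at all $\ell$ voting times.

\begin{algorithm}
\caption{One period of the list-and-vote filter}\label{alg}
\begin{algorithmic}[1]
\STATE Output $\hat x(t_0+t)=A^t\bar x$ for $0\le t<T$.
\STATE For $0\le t<\ell$, average the coded innovations. Form the list by \eqref{eq:list}.
\STATE For $\ell\le t<2\ell$, average the votes \eqref{eq:vote}. Let $\hat z$ be the lexicographically first accepted candidate.
\STATE Send nothing more. Start the next period with the prediction $A^T(\bar x+\hat z)$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} is an anonymous averaging filter. It does not depend on $N$, and its rate is at most $\sum_jR_j+\ell Q/T$.

\begin{remark}
The fixed sum of a codeword does the job of saturation: an attacked agent can move its mass but cannot add to it. The codewords imitate Verd\'u's optimal input for additive exponential noise \cite{verdu}. Narrowing to a short list and then resolving it is Shannon's idea for zero-error coding with feedback \cite{shannon}.
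\end{remark}

\section{Performance analysis}\label{sec:analysis}
\subsection{Boundedness of estimation error}
The first result holds for finite networks with arbitrary $A$ and $C_i$.

\begin{theorem}\label{thm:nec}
For every integer $m\ge1$ and $\xi\in(0,1)$ there is an integer $b=b(m,\xi)$ with the following property. Let an averaging filter of rate $R$ and widths at most $m$ have bounded error against moving attacks. Then every $W\in\mathcal W$ satisfies $N_W>2s$ and, if $s>b$,
\begin{equation}\label{eq:nec}
h(W)\le R\ln\frac{N_W}{s-b}+\ln\frac1{1-\xi}.
\end{equation}
Under Assumption \ref{ass:types}, the same holds for anonymous filters against fixed attacks, with $J(b+1)$ in place of $b$.
\end{theorem}

For the sufficient condition, define
\[
I_\kappa(\delta)=\Big[H(\kappa)+(1-\kappa)\ln\frac{1-\delta}{\delta}\Big]_+,
\]
with $I_\kappa(0)=\infty$ and $I_\kappa(1)=0$. This function is nonincreasing, and $I_\kappa(\kappa)=\ln(1/\kappa)$. The set $\Delta=\{\delta\in[0,1]^J:\sum_jp_j\delta_j\le\eps\}$ describes the ways to divide the attack among the types.

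\begin{theorem}\label{thm:suf}
Let Assumptions \ref{ass:types} and \ref{ass:nondeg} hold. Suppose that every $W\in\mathcal W$ satisfies
\begin{align}
p(W)&>2\eps,\label{eq:red}\\
h(W)&<\min_{\delta\in\Delta}\sum_{j\in\mathcal J(W)}R_jI_\kappa(\delta_j).\label{eq:suf}
\end{align}
Then for every $R>\sum_jR_j$ the remaining parameters can be chosen so that Algorithm \ref{alg} has rate at most $R$ and bounded error against moving attacks on $\lfloor\eps N\rfloor$ agents. The error bound does not depend on $N$.
\end{theorem}

\subsection{Feasibility and the critical rate}
The two conditions meet in our main result. Write $c_\eps=\ln(1/\eps)$ and $p_{\min}=\min_jp_j$.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{ass:types} and \ref{ass:nondeg} hold and $0<\eps<1/2$. Then $R^*(\eps)<\infty$ if and only if \eqref{eq:red} holds for all $W\in\mathcal W$. Suppose that it does.

1) If $J=1$, or if $\eps\le0.3$ and
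\begin{equation}\label{eq:bal}
c_\eps h(W)\le\big((c_\eps+1)p(W)-1\big)h\quad\text{for all }W\in\mathcal W,
\end{equation}
then
\begin{equation}\label{eq:main}
R^*(\eps)=\frac{h}{\ln(1/\eps)}.
\end{equation}

2) If $\eps<p_{\min}$, then, with or without \eqref{eq:bal},
\[
\frac h{\ln(1/\eps)}\le R^*(\eps)\le\frac h{\ln(p_{\min}/\eps)}.
\]

In particular, for Lebesgue almost every $(A,\bar C_1,\dots,\bar C_J)$, formula \eqref{eq:main} holds for all $\eps\le0.3$.
\end{theorem}

\begin{remark}
Condition \eqref{eq:bal} says that a subspace carrying much of the entropy is seen by many agents. It does not require local observability; see Section \ref{sec:ex}. Since Algorithm \ref{alg} is anonymous, the last sentence of Theorem \ref{thm:nec} shows that Theorem \ref{thm:rate} also holds for anonymous filters against fixed attacks, the attack model of \cite{he19}.
\end{remark}

An agent with private memory can silence itself after a suspicious reading, as in the detector of \cite{he22}, or encode an old reading again. Such filters lie outside Definition \ref{def:filter}. The next result bounds what continuous rules of this kind can achieve.

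\begin{theorem}\label{thm:mem}
Let Assumption \ref{ass:types} hold. Consider anonymous filters of constant width $m$ whose encoders may depend continuously on the whole record $y_i(1),\dots,y_i(t)$. Suppose that $T=\lfloor\eps e^{h/m-1}\rfloor\ge2$. There is $N_0=N_0(m,T,\eps,p_{\min})$ such that, for $N\ge N_0$, every such filter has a noise-free trajectory and a fixed attack on at most $\eps N$ agents with
\[
\norm{\hat x(T)-x(T)}\ge\eta_0\,e^{mT/n}.
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:nec}}
Suppose that all messages ranged over one convex set $K\subset\R^m$. The attacker could then place the average anywhere in a translate of $\eps K$ inside $K$, which fills a fraction $\eps^m$ of it. This is the volume argument of Danzer and Gr\"unbaum \cite{danzer}. The difficulty is that the true ranges are arbitrary curves, possibly of very different sizes, and that the attacker must hit a prescribed average exactly.

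We use the Shapley--Folkman lemma \cite{starr}: a point of $\sum_i\conv S_i\subset\R^d$ is a sum of points of the sets $\conv S_i$, all but at most $d$ of which lie in $S_i$. A bounded number of agents will repair the remaining error. That sums of continua have interior is known \cite{banakh}, but we need a statement that is uniform over all continua.

\begin{lemma}\label{lem:cover}
Let $\gamma_1,\dots,\gamma_d:[0,1]\to\R^d$ be paths from $0$ whose endpoints $e_k$ form a basis. Every point of $\R^d$ has the form $\sum_k\gamma_k(\tau_k)+\sum_kn_ke_k$ with integers $n_k$. Hence $\vol(\sum_k\gamma_k([0,1]))\ge|\det(e_1,\dots,e_d)|$.
\end{lemma}
\begin{proof}
Extend the paths by $\gamma_k(\tau+1)=\gamma_k(\tau)+e_k$. The map $\tau\mapsto\sum_k\gamma_k(\tau_k)$ is a bounded continuous perturbation of a linear isomorphism, so it is onto by Brouwer's theorem. A compact set whose lattice translates cover $\R^d$ has volume at least the covolume of the lattice.
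\end{proof}

Let $\mathcal D$ be the set of all chords of finitely many compact path-connected subsets of $\R^m$. A \emph{maximal basis} is a basis $e_k=g_k-f_k$ of the span of $\mathcal D$, chosen in $\mathcal D$ with largest absolute determinant. Here $f_k$ and $g_k$ lie in one of the sets, say $K^{(k)}$. By Cramer's rule, all points of $\conv\mathcal D$ have coordinates in $[-1,1]$ in this basis. Apply Lemma \ref{lem:cover} to paths in $K^{(k)}-f_k$. Every $e\in(m+1)\conv\mathcal D$ can then be written as
\begin{equation}\label{eq:chords}
e=\sum_k(q_k-f_k)+\sum_kn_k(g_k-f_k),
\end{equation}
with $q_k\in K^{(k)}$ and integers $|n_k|\le2m+1$. In particular, $e$ is a sum of at most $2m(m+1)$ elements of $\mathcal D$.

\begin{lemma}\label{lem:help}
There is an integer $b=b(m,\xi)$, nondecreasing in $m$, with the following property. For all nonempty compact path-connected $K_1,\dots,K_N\subset\R^m$, there are a set $B$ of at most $b$ indices and a random vector $Y$ such that
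\[
\Pr\Big(Y+e\in\sum_{i\in B}K_i\Big)\ge1-\xi
\]
for all $e\in(m+1)\conv\mathcal D_B$. Here $\mathcal D_B=\{0\}\cup\bigcup_{i\notin B}(K_i-K_i)$.
\end{lemma}
\begin{proof}
Translate the sets so that each contains $0$.

\emph{Step 1: selecting large sets.} Start with $B=\emptyset$. In one round, choose a maximal basis of $\mathcal D_B$ and add to $B$ the at most $m$ indices that supply it. Let $g=4m^2+1$. The span of $\mathcal D_B$ shrinks at most $m$ times. So within $(m+1)g$ rounds there are $g$ consecutive rounds that leave it unchanged, and we stop after these.

If the span is zero, take $Y=0$. Otherwise identify it with $\R^d$. Let $G_k\subset\R^d$ be the sum of the sets selected in the $k$th of these $g$ rounds. Let $\gamma_k:[0,1]\to G_k$ be a path from $0$ that visits both ends of each basis chord of that round. The present $\mathcal D_B$ spans $\R^d$ and has coordinates in $[-1,1]$ in each of the $g$ bases.

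\emph{Step 2: cutting the paths to a common scale.} This step is an analogue, for paths, of leverage score reweighting \cite{cohen}. Choose $\zeta>0$ so that $\conv\mathcal D_B$ contains the ball of radius $\sqrt{2d\zeta}$ about $0$. For $\tau\in[0,1]^g$, let $M=\zeta I+\sum_kM_k$ maximize $\ln\det M$ subject to
\[
M_k\in\conv\{qq^T:\ q\in\gamma_k([0,\tau_k])\}.
\]
The feasible set of matrices $M$ is compact and convex, and it varies continuously with $\tau$. By strict concavity the optimal $M$ is unique and continuous in $\tau$. Hence
\[
\lambda_k(\tau)=\max\{q^TM^{-1}q:\ q\in\gamma_k([0,\tau_k])\}
\]
is continuous. First-order optimality gives $\lambda_k=\tr(M^{-1}M_k)$, so $\sum_k\lambda_k\le d$.

Map each $\tau_k$ to the projection of $\tau_k+\frac1{4d}-\lambda_k(\tau)$ on $[0,1]$, and take a Brouwer fixed point $\tau$. Since $\lambda_k=0$ when $\tau_k=0$, every $k$ has $\lambda_k\le\frac1{4d}$, with equality unless $\tau_k=1$. As $g>4d^2$, some $\tau_k$ equals $1$.

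In the norm $(q^TM^{-1}q)^{1/2}$, the basis chords of that round have length at most $1/\sqrt d$. So $\conv\mathcal D_B$ lies in the ball of radius $\sqrt d$ of this norm. By the choice of $\zeta$, it follows that $\zeta I\preceq M/2$.

Change coordinates so that $M=I$. Then $\sum_kM_k\succeq I/2$ and $\tr M_k\le\frac1{4d}$. After deleting fewer than $d$ terms, the sum is still at least $I/4$. We can therefore pick successively $d$ points on distinct arcs $\gamma_k([0,\tau_k])$, each at distance at least $(4g)^{-1/2}$ from the span of the earlier ones. Let $\Omega$ be the sum of these $d$ arcs. It lies in the ball of radius $\sqrt d$, and Lemma \ref{lem:cover} gives $\vol\Omega\ge(4g)^{-d/2}$.

\emph{Step 3: making $\Omega$ almost invariant.} Put $\xi'=\xi/(2m(m+1))$. As long as some $i\notin B$ has $\vol(\Omega+K_i)>(1+\xi')\vol\Omega$, replace $\Omega$ by $\Omega+K_i$ and add $i$ to $B$. After $k$ such steps,
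\[
(1+\xi')^k(4g)^{-d/2}\le\vol\Omega\le\big(2\sqrt d\,(k+1)\big)^d .
\]
This bounds $k$, and hence $|B|$, in terms of $m$ and $\xi$.

At the end, $\Omega\subseteq\sum_{i\in B}K_i$. The function $\psi(e)=\vol((\Omega+e)\setminus\Omega)/\vol\Omega$ is subadditive. It is at most $\xi'$ on $\mathcal D_B$, because $\Omega+q$ and $\Omega+q'$ both lie in $\Omega+K_i$ for $q,q'\in K_i$. By \eqref{eq:chords}, $\psi\le\xi$ on $(m+1)\conv\mathcal D_B$. Take $Y$ uniform on $\Omega$.
\end{proof}

\begin{lemma}\label{lem:attack}
Let $K_i$ be as in Lemma \ref{lem:help}, and $0<\alpha\le1$. There is a random vector $Z$ such that, for every choice of points $o_i\in K_i$, the following event has probability at least $(1-\xi)\alpha^m$: $Z=\sum_iq_i$ for some $q_i\in K_i$, with $q_i\ne o_i$ for at most $\alpha N+b$ indices.

If $K_i$ and $o_i$ are constant on classes of sizes $N_j$, one may instead require at most $\alpha N_j+b+1$ changed indices in each class $j$.
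\end{lemma}
\begin{proof}
Let $Y'$ be uniform on $\bar K=\sum_{i\notin B}\conv K_i$, within its affine hull, and independent of $Y$. Put $Z=Y'+Y$. With probability at least $\alpha^m$,
\[
Y'\in(1-\alpha)\sum_{i\notin B}o_i+\alpha\bar K .
\]
In that case $(Y',\alpha(N-|B|))$ lies in $\sum_{i\notin B}\conv S_i$, where $S_i=\{(o_i,0)\}\cup(K_i\times\{1\})\subset\R^{m+1}$. Apply the Shapley--Folkman lemma and replace the at most $m+1$ exceptional summands by $o_i$. This gives $Y'=\sum_{i\notin B}q_i+e$ with $q_i\in K_i$ and $e\in(m+1)\conv\mathcal D_B$. The last coordinate shows that at most $\alpha N$ of these $q_i$ differ from $o_i$. By Lemma \ref{lem:help}, $Y+e\in\sum_{i\in B}K_i$ with conditional probability at least $1-\xi$.

For the second claim, let class $j$ have $N'_j$ indices outside $B$. The same $Y'$ is obtained by letting $\lceil\alpha N_j'\rceil$ of them range over $\conv K_i$ and leaving the others at $o_i$. Apply the Shapley--Folkman lemma to these summands and finish as before.
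\end{proof}

We now prove the theorem. Since $A|_W$ is not Schur stable, admissible noises produce two trajectories whose difference is unbounded and stays in $W$. If $N_W\le2s$, split the agents that see $W$ into two sets of size at most $s$. Attacking one set on each trajectory makes all observations equal. Thus $N_W>2s$, by the usual argument \cite{fawzi}.

For \eqref{eq:nec}, set the noises to zero and put $\alpha=(s-b)/N_W$. Let $\mathcal X_0$ be the ball of radius $\eta_0$ about $\hat x(0)$ in $\hat x(0)+W$. We construct averages $u(t)$ and nested compact sets $\mathcal X_t$ such that each $x(0)\in\mathcal X_t$ produces $u(1),\dots,u(t)$ under some attack.

Given $u(1),\dots,u(t-1)$, the encoders at time $t$ are fixed continuous functions of the observation. Agents that do not see $W$ send messages that do not depend on $x(0)$. For each other agent, let $K_i$ be the image under its encoder of the interval $C_iA^t\mathcal X_0$. Lemma \ref{lem:attack} gives a random vector $Z$ whose law does not depend on $x(0)$. For every $x(0)$, the attacker can make these agents' messages sum to $Z$ with probability at least $(1-\xi)\alpha^{m_t}$.

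The pairs $(x(0),Z)$ for which this is possible with messages in the $K_i$ form a compact set. By Fubini's theorem, one value of $Z$ is attainable on a compact set $\mathcal X_t\subseteq\mathcal X_{t-1}$ with
\[
\vol\mathcal X_t\ge(1-\xi)\alpha^{m_t}\vol\mathcal X_{t-1}.
\]
This value defines $u(t)$.

All states in $A^t\mathcal X_t$ receive the same estimate. So $e^{th(W)}\vol\mathcal X_t$ is bounded, which gives \eqref{eq:nec}.

For an anonymous filter, take $\alpha=(s-J(b+1))/N_W$ and use the second claim of Lemma \ref{lem:attack}. Agents of one type are interchangeable. The attacker can therefore use the same $\min\{N_j,\lfloor\alpha N_j\rfloor+b+1\}$ agents of each type $j\in\mathcal J(W)$ at all times. These are at most $s$ agents in total. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:suf}}
Recall that $\mathcal U=\R^n$ here, so that $\norm{A^{-t}}=O(t^{n-1})$. We first show that a random codeword rarely passes the test \eqref{eq:list}.

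\begin{lemma}\label{lem:code}
Let $0<\delta\le1$ and $\nu>0$. For all large $\Lambda$, and then all large $\mu$, a uniformly random codeword $X$ of length $\mu$ satisfies
\[
\Pr\big((1-\delta)X\le U\big)\le e^{-\mu(I_\kappa(\delta)-\nu)}
\]
for every $U\ge0$ with $\mathbf 1^TU\le(\Lambda+1)\mu$.
\end{lemma}
\begin{proof}
We may assume $I_\kappa(\delta)>0$, so $\delta<1$. Let $r=\lceil(1-\kappa)\mu\rceil$, $V=\lfloor U/(1-\delta)\rfloor$ and $E=\mathbf 1^TV-\Lambda\mu$. The event is $X\le V$, and it is empty if $E<0$.

For a codeword $X\le V$, let $S_l=\sum_{k\le l}(V_k-X_k)$. Record the values $S_l$ at the $r$ positions where $X_l>0$, but not the positions themselves. The record is a nondecreasing sequence of length $r$ in $\{0,\dots,E\}$.

The record determines $X$. Indeed, suppose $X_1,\dots,X_{l-1}$ are known, and let $S'$ be the first unused entry of the record, or $\infty$ if none is left. If $X_l>0$, then $S'=S_{l-1}+V_l-X_l$. If $X_l=0$, then $S'\ge S_{l-1}+V_l$. In both cases $X_l=[S_{l-1}+V_l-S']_+$.

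So at most $\binom{E+r}r$ of the $\binom\mu r\binom{\Lambda\mu-1}{r-1}$ codewords satisfy $X\le V$. Since $E+r\le\mu(\Lambda\delta+2)/(1-\delta)$, the probability is at most
\[
\binom\mu r^{-1}\frac{\Lambda\mu}r\left(\frac{\Lambda\delta+2}{(\Lambda-1)(1-\delta)}\right)^r .
\]
Finally, $\ln\binom\mu r=\mu H(\kappa)+o(\mu)$.
\end{proof}

We also use a theorem of Schmidt \cite{schmidt}. Consider a nonzero complex linear recurrence sequence of order at most $n$, with nonzero characteristic roots and no ratio of distinct roots a root of unity. It has at most $n_0$ zeros, where $n_0$ depends only on $n$. By Assumption \ref{ass:nondeg}, if $\bar C_jA^tz=0$ for more than $n_0$ values of $t$, then $z\in\mathcal O_j$.

For a set $\mathcal K$ of pairs $(j,t)$ with $0\le t<2\ell$, let $W(\mathcal K)$ be the intersection of the $\mathcal O_j$ over the types that occur more than $n_0$ times in $\mathcal K$. An empty intersection is $\R^n$.

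\begin{lemma}\label{lem:geom}
1) There is a constant $c_\ell$ such that, for all $\mathcal K$ and $z$,
\[
\dist(z,W(\mathcal K))\le c_\ell\max_{(j,t)\in\mathcal K}|\bar C_jA^tz|,
\]
where an empty maximum is $0$.

2) For all but at most $Jn_0$ times $t$, no type $j$ that sees $W(\mathcal K)$ has $(j,t)\in\mathcal K$.

3) For fixed $c$ and $W\in\mathcal W$, at most $e^{Th(W)+o(T)}$ points of $\mathcal Z-\mathcal Z$ lie within distance $c$ of $W$. In particular, $|\mathcal Z|\le e^{Th+o(T)}$.
\end{lemma}
\begin{proof}
By Schmidt's theorem, the common kernel of the rows $\bar C_jA^t$, $(j,t)\in\mathcal K$, lies in $W(\mathcal K)$. There are finitely many $\mathcal K$, which gives 1). A type that sees $W(\mathcal K)$ occurs at most $n_0$ times in $\mathcal K$, which gives 2).

For 3), take the disjoint unit cubes about the points in question. A point of such a cube is $q+q'$ with $q\in W$, $q'\perp W$, $\norm{q'}\le c+\sqrt n$ and $\norm{A^{-T}q}=O(T^{n+1})$. The set of all such points has volume at most $e^{Th(W)}T^{O(1)}$.
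\end{proof}

\begin{lemma}\label{lem:list}
Under the hypotheses of Theorem \ref{thm:suf}, there are $\ell>Jn_0$, $D$, $\Lambda$ and $Q$ with the following property. For all large $T$, some assignment of codewords gives a list of at most $Q$ entries for every array $(U_\sigma)$ satisfying \eqref{eq:U}.
\end{lemma}
\begin{proof}
Let $G_D(W)$ be the minimum in \eqref{eq:suf} taken over $\Delta_D$ instead of $\Delta$. The function $I_\kappa$ is continuous as a map into $[0,\infty]$. By compactness, $\liminf_{D\to\infty}G_D(W)$ is at least the right side of \eqref{eq:suf}. There are finitely many intersections $W$ of the $\mathcal O_j$. So we can fix $\ell>Jn_0$, $D$, and $\nu,\varrho>0$ such that each nonzero one satisfies
\begin{multline}\label{eq:margin}
\Big(1-\frac{Jn_0}\ell\Big)\Big(1-\frac1D\Big)\Big(G_D(W)-\nu\sum_jR_j\Big)\\ \ge h(W)+\varrho.
\end{multline}
Fix $\Lambda$ so that Lemma \ref{lem:code} applies to $\delta=1/D,\dots,1$. Let $c=4\beta Dc_\ell$. Fix an integer $P$ that exceeds the number of integer points of norm at most $c$ and satisfies
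\[
P\varrho>h+(\Lambda+2)\textstyle\sum_jR_j .
\]
Put $S=J\ell D$ and $Q=S!\,P^{S+1}$. None of these depends on $T$. Draw the codewords of all cells of all slots independently and uniformly.

The \emph{signature} of $z$ is the set of the $S$ pairs consisting of a slot and the cell of $z$ in it. Condition \eqref{eq:red} gives $\bigcap_j\mathcal O_j=0$. By Lemma \ref{lem:geom}.1, fewer than $P$ candidates share a signature.

The sunflower lemma \cite{erdos} says that among more than $S!(P-1)^S$ distinct sets of size $S$, some $P$ have all pairwise intersections equal. A list with more than $Q$ entries therefore contains $P$ candidates whose cells, in each slot, are all equal or pairwise distinct.

Fix such a $P$-tuple and an array $(U_\sigma)$. Let $\mathcal K$ consist of the pairs $(j,t)$ for which some slot $(j,t,k)$ has equal cells, and let $W=W(\mathcal K)$. The differences of the candidates lie within $c$ of $W$. So $W\ne0$, by the choice of $P$.

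By Lemma \ref{lem:geom}.2, at $\ell-Jn_0$ or more coding times, all slots of the types in $\mathcal J(W)$ have pairwise distinct cells. The codewords in these slots are independent across candidates, times and slots. Each candidate has at least $D-1$ clean slots per type and time. Apply Lemma \ref{lem:code} to $D-1$ of them, and take a union bound over $\Delta_D$ for each candidate and time. By \eqref{eq:margin}, all $P$ candidates are listed with probability at most
\[
e^{-PT(h(W)+\varrho)+o(T)} .
\]

For each of the finitely many $\mathcal K$, Lemma \ref{lem:geom}.3 bounds the number of tuples by $e^{Th+PTh(W)+o(T)}$. The number of arrays satisfying \eqref{eq:U} is at most $2^{(\Lambda+2)T\sum_jR_j}$. Hence the probability that some list has more than $Q$ entries is at most
\[
\exp\Big(T\Big(h+(\Lambda+2)\sum_jR_j-P\varrho\Big)+o(T)\Big),
\]
which tends to zero.
\end{proof}

Fix these parameters and codewords, and consider a period in which $z^*\in\mathcal Z$. By \eqref{eq:beta}, in a slot that is clean for $z^*$, every unattacked agent of the relevant type sends $X_\sigma(z^*)$. All messages are nonnegative. So \eqref{eq:list} holds for $z^*$, with $\delta_j$ the attacked fraction of type $j$ rounded up to a positive multiple of $1/D$. Thus $z^*$ is listed, and by \eqref{eq:beta} it is also accepted.

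Let $\hat z$ be any accepted candidate. Let $\mathcal K$ be the set of pairs $(j,t)$, $\ell\le t<2\ell$, with $|\bar C_jA^t(\hat z-z^*)|\le3\beta$. At each voting time, at least $(1-2\eps)N$ unattacked agents give $\hat z$ a positive vote. So the types with $(j,t)\in\mathcal K$ have total proportion at least $1-2\eps$.

If $W(\mathcal K)\neq0$, Lemma \ref{lem:geom}.2 and $\ell>Jn_0$ would give $p(W(\mathcal K))\le2\eps$, contrary to \eqref{eq:red}. Hence $\norm{\hat z-z^*}\le3\beta c_\ell$. The point $z^*_+$ of the next period then satisfies
\begin{align*}
\norm{A^{-T}z^*_+}\le{}&3\beta c_\ell+\sqrt n\,\big(1+\norm{A^{-T}}\big)\\
&+b_w\sum_{k=1}^T\norm{A^{-k}}=O(T^n).
\end{align*}
So $z^*_+\in\mathcal Z$ if $T$ is large. In the first period $\norm{z^*}=O(1)$, so $z^*\in\mathcal Z$ there too.

By induction, $z^*\in\mathcal Z$ in every period. As $\mathcal Z$ is finite, the error is bounded, independently of $N$. Finally, take $T$ so large that $\sum_jR_j+\ell Q/T\le R$. \hfill$\blacksquare$

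\subsection{Proof of Theorem \ref{thm:rate}}
The case $\mathcal U=0$ is trivial. Otherwise apply \eqref{eq:nec} to $W=\mathcal U$, and let $N\to\infty$ and then $\xi\to0$. This gives $R^*\ge h/c_\eps$. If $p(W)\le2\eps$ for some $W$, then $N_W\le2s$ whenever $N_W$ is even, so $R^*=\infty$.

Suppose that \eqref{eq:red} holds. Every $\delta\in\Delta$ then has $\delta_j<1/2$ for some $j\in\mathcal J(W)$. So the right side of \eqref{eq:suf} is at least $H(\kappa)\min_jR_j>0$, and large $R_j$ show that $R^*<\infty$.

1) Take $\kappa=\eps$ and $R_j=Rp_j$ with $R>h/c_\eps$. If $J=1$, the right side of \eqref{eq:suf} is $Rc_\eps>h$, and we are done. For $\eps\le0.3$ we claim that
\begin{equation}\label{eq:tangent}
I_\eps(\delta)\ge c_\eps+1-\delta/\eps,\qquad 0\le\delta\le1 .
\end{equation}
Omit the positive part in $I_\eps$. The difference of the two sides then vanishes at $\delta=\eps$ and has derivative $\frac1\eps-\frac{1-\eps}{\delta(1-\delta)}$. This derivative is nonpositive on $(0,\eps]$ and nonnegative on $[\eps,1-\eps]$. For $\delta\ge1-\eps$, the right side of \eqref{eq:tangent} is at most $c_\eps+2-1/\eps$, which is negative when $\eps\le0.3$. This proves the claim.

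Let $G(W)=\min_{\Delta}\sum_{j\in\mathcal J(W)}p_jI_\eps(\delta_j)$. We have seen that $G(W)>0$, and \eqref{eq:tangent} gives $G(W)\ge(c_\eps+1)p(W)-1$. By \eqref{eq:bal},
\[
h(W)\le(h/c_\eps)\,G(W)<R\,G(W),
\]
which is \eqref{eq:suf}.

2) Take $\kappa=\eps/p_{\min}$. On $\Delta$ we have $\delta_j\le\kappa$, so $I_\kappa(\delta_j)\ge\ln(1/\kappa)$. Put $W_0=\mathcal U$, $W_j=W_{j-1}\cap\mathcal O_j$ and $h_j=h(W_{j-1})-h(W_j)$, where $h(0)=0$. Then $W_J=0$ and $\sum_jh_j=h$.

The quotient $(W\cap W_{j-1})/(W\cap W_j)$ embeds in $W_{j-1}/W_j$ as an invariant subspace, and it is zero unless $j\in\mathcal J(W)$. Thus $h(W)\le\sum_{j\in\mathcal J(W)}h_j$. Any rates $R_j>h_j/\ln(1/\kappa)$ therefore satisfy \eqref{eq:suf}.

For the last claim, note that outside a countable union of proper algebraic sets, Assumption \ref{ass:nondeg} holds and every pair $(A,\bar C_j)$ is observable. Then $p(W)=1$ for all $W\in\mathcal W$, which implies \eqref{eq:red} and \eqref{eq:bal}. \hfill$\blacksquare$

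\subsection{Proof of Theorem \ref{thm:mem}}
The attacker spends a fraction $\eps/T$ of the agents at each time, much as in Fekete's lower bound for approximate agreement \cite{fekete}. We first let it use fractions of agents, and then realize the attack exactly. Call a point $o$ of a compact convex set $\bar K$ \emph{$\omega$-deep} if $o+\omega(\bar K-\bar K)\subseteq\bar K$.

\begin{lemma}\label{lem:deep}
Let $K\subset\R^d$ be compact and path-connected, $\bar K=\conv K$, and $0<\omega\le1$.

1) If $\pi$ is linear and $o$ is $\omega$-deep in $\pi\bar K$, then $o=\pi o'$ for a point $o'$ that is $\omega/(2d+2)$-deep in $\bar K$.

2) If $o$ is $\omega$-deep in $\bar K$ and $r\ge2d(4d+3)/\omega$ is an integer, then $ro$ is a sum of $r$ points of $K$.
\end{lemma}
\begin{proof}
1) The centroid $g$ of $\bar K$ is $1/(d+1)$-deep, by Minkowski's inclusion $g-\bar K\subseteq d(\bar K-g)$. Choose $q\in\bar K$ with $\pi q=o+\omega(o-\pi g)$, and put $o'=(q+\omega g)/(1+\omega)$.

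2) Take a maximal basis $g_k-f_k$ of $K-K$ and let $q_0=\sum_k((2d+2)f_k+(2d+1)g_k)$. This is a sum of $r'\le d(4d+3)$ points of $K$. By \eqref{eq:chords}, so is $q_0+e$ for every $e\in(d+1)\conv(K-K)$. Since $r'\le\omega(r-r')$, depth gives $ro-q_0\in(r-r')\bar K$. By the Shapley--Folkman lemma, $ro-q_0$ is a sum of $r-r'$ points of $K$ plus such an $e$.
\end{proof}

Set the noises to zero. Let $\mathcal X_0$ be the ball of radius $\eta_0$ about $\hat x(0)$ in $\hat x(0)+\mathcal U$. Let $\mathcal Y\subset\R^T$ be a compact cube containing all true records $\mathbf y_j(x)=(\bar C_jA^tx)_{t=1}^T$, $x\in\mathcal X_0$. Put $\alpha=\eps/T$ and $\theta_t=(1-\alpha)^t$. As $T\ge2$, we can fix $\vartheta>0$ with $(1-\vartheta)\theta_T>1-\eps$.

Suppose $u(1),\dots,u(t-1)$ are chosen. The first $t$ messages of a type $j$ agent then form a continuous map $\Phi_j^t:\mathcal Y\to\R^{mt}$. Define
\begin{gather*}
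\bar K_j^t=\conv\Phi^t_j(\mathcal Y),\qquad\bar K^t=\sum_jp_j\bar K^t_j,\\
f^t(x)=\sum_jp_j\Phi_j^t(\mathbf y_j(x)).
\end{gather*}
We construct vectors $\bar u^t\in\bar K^t$ and $o_j^t\in\bar K^t_j$, each extending its predecessor by $m$ coordinates. They define $u(t)$ and a compact set $\mathcal X_t$ by
\begin{gather*}
(u(1),\dots,u(t))=(1-\vartheta)\bar u^t+\vartheta\sum_jp_jo_j^t,\\
\mathcal X_t=\{x\in\mathcal X_0:\ \bar u^t\in\theta_tf^t(x)+(1-\theta_t)\bar K^t\}.
\end{gather*}
The $o^t_j$ come from Lemma \ref{lem:deep}.1. Thus $o_j^T$ is $\omega$-deep, with $\omega=(2mT+2)^{-T}$.

To extend $\bar u^{t-1}$, consider the nonempty compact convex set $F=\{q\in\R^m:(\bar u^{t-1},q)\in\bar K^t\}$. Since $\bar K^t$ projects onto $\bar K^{t-1}$, each $x\in\mathcal X_{t-1}$ has a point $q_x\in F$ with
\[
(\bar u^{t-1},q_x)\in\theta_{t-1}f^t(x)+(1-\theta_{t-1})\bar K^t .
\]
If $q\in(1-\alpha)q_x+\alpha F$, the choice $\bar u^t=(\bar u^{t-1},q)$ puts $x$ in $\mathcal X_t$. A uniform $q\in F$ does this with probability at least $\alpha^m$. So some $q$ gives $\vol\mathcal X_t\ge\alpha^m\vol\mathcal X_{t-1}$.

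Now let $x\in\mathcal X_T$ and $s_j=\lfloor\eps N_j\rfloor$. For large $N$ we have $1-s_j/N_j\le(1-\vartheta)\theta_T$. Therefore
\[
N(u(1),\dots,u(T))=\sum_j\big((N_j-s_j)\Phi_j^T(\mathbf y_j(x))+s_jo_j'\big),
\]
where $o'_j$ is a convex combination of points of $\bar K_j^T$ with weight at least $\vartheta$ on $o_j^T$. So $o'_j$ is $\vartheta\omega$-deep. For $N\ge N_0$, Lemma \ref{lem:deep}.2 writes $s_jo_j'$ as a sum of $s_j$ values of $\Phi_j^T$. Feed the corresponding records to $s_j$ fixed agents of type $j$. By induction on $t$, the actual averages are $u(1),\dots,u(T)$.

All states in $A^T\mathcal X_T$ thus receive the same estimate. The choice of $T$ gives
\[
\vol(A^T\mathcal X_T)\ge(e^h\alpha^m)^T\vol\mathcal X_0\ge e^{mT}\vol\mathcal X_0 .
\]
Since $\dim\mathcal U\le n$, one of these states is at distance at least $\eta_0e^{mT/n}$ from the estimate. \hfill$\blacksquare$

\section{Examples}\label{sec:ex}
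\emph{The plant simulated in \cite{he19}.} The matrix $A=\left[\begin{smallmatrix}1.01&0.1\\0.1&1.1\end{smallmatrix}\right]$ has one unstable eigenvalue, about $1.165$. All three sensor types used there see its eigenvector. For any positive proportions, Theorem \ref{thm:rate} gives $R^*(1/4)\approx0.11$. The filter of \cite{he19} averages two scalars per sample.

\emph{No locally observable agent.} Let $A=aI_n$ with $a>1$ and $n\ge2$. Take $J\ge2n$ equally common types, any $n$ of which are linearly independent, and let $\eps\le1/4$. A subspace $W$ of codimension $k<n$ has $h(W)=(1-k/n)h$ and $p(W)\ge1-k/J>1/2$. Since $c_\eps\ge1$, condition \eqref{eq:bal} holds, and
\[
R^*(\eps)=n\ln a/\ln(1/\eps).
\]
So the rate $n$ used in \cite{he19} suffices if $a<1/\eps$, and in large networks it does not if $a>1/\eps$. The guarantee of \cite{he19} needs $a<n/(n-1)$. With private memory and width $n$, Theorem \ref{thm:mem} gives a peak error of at least $\eta_0\exp\lfloor\eps a/e\rfloor$ once $\eps a\ge2e$.

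\emph{Constant width.} For a scalar plant $A=a$ with $C_i=1$, the limit can be approached without bursts at certain attack fractions. Let $q\ge2$ be an integer, $\eps<1/q$ and $|a|<q^m$. Suppose the prediction error is at most $\rho$. Cut $[-\rho,\rho]$ into $q^m$ equal cells. Label them by $\{0,\dots,q-1\}^m$ so that neighboring labels differ by one in a single coordinate. Each agent sends the label of the cell nearest to its innovation, interpolated linearly within distance $1$ of a breakpoint.

For large $\rho$, the unattacked messages all equal one label or lie between two neighboring labels, of cells within $b_v+1$ of the true prediction error. The intervals $(1-\eps)k+[0,\eps(q-1)]$, $0\le k<q$, are disjoint. Decode each coordinate of the average by a nondecreasing integer-valued rule that maps the $k$th interval to $k$. The result is one of those labels. Using the center of its cell, the next prediction error is at most $|a|(\rho q^{-m}+b_v+1)+b_w$, which is below $\rho$ for large $\rho$.

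Theorem \ref{thm:nec} requires $|a|\le\eps^{-m}$ in large networks. The two conditions meet as $\eps\uparrow1/q$.

\section{Conclusions}\label{sec:concl}
For secure filters that average continuous functions of the current observations, a restriction on the instability is unavoidable, and the relevant quantity is the entropy of the plant. In large networks with finitely many sensor types and $\eps\le0.3$, the critical rate is $h/\ln(1/\eps)$ for almost every system.

The filter that attains this rate uses long bursts and random codebooks, and its error bound and decoding cost are very large. We have not determined the exact rate for several sensor types when \eqref{eq:bal} fails or $\eps>0.3$. Filters in which incomplete consensus leaves the agents with different states are outside the class studied here.

\end{document}
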